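# Restless Bandits in a Latent Markovian Environment: Near-Optimal Control Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restless Multi-Armed Bandits (RMABs) with many arms can be controlled almost optimally in polynomial time. We determine what remains of this when all arms are driven by a common latent Markov chain, as in the MARBLE model of Amiri et al. Let $\alpha\le1/2$ be the fraction of active arms, and let $n$ bound the effective horizon and the numbers of arms, states and regimes. If the regimes have distinguishable effects on the population, then for every fixed $\varepsilon$ an $\varepsilon$-optimal policy can be computed in time $n^{O(\log n)}$. The arms may be heterogeneous and need not be indexable. Under a coverage condition, the policy can be learned from one trajectory of polynomial length, without a simulator. Under the randomized Exponential Time Hypothesis, this running time is optimal: no policy computable in time $n^{o(\log n)}$ guarantees any constant fraction of the optimum above $\alpha$, and a trivial rule attains $\alpha$. The lower bound holds with identical arms, two regimes and Markov-averaged indexability.

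## I. Introduction

An RMAB models a controller that must share a limited resource among $N$ evolving projects, by activating $M$ of them at each step [1]. Exact optimization is PSPACE-hard [2]. The model is useful because it becomes easy when $N$ is large. Whittle's index policy is then asymptotically optimal under stability conditions [3], [4], and policies based on linear programming are asymptotically optimal much more generally [5]–[7]. The indices can also be learned from data [8].

These results treat the arms as independent, whereas users, channels and patients often respond to common conditions. Duran and Verloop [9] proved that averaged priority policies are asymptotically optimal when a Markovian environment changes much faster than the arms. Amiri, Avrachenkov, El Mimouni and Magnússon [10] introduced MARBLE, in which a hidden chain of arbitrary speed modulates rewards and transitions. Given a calibrated simulator and Markov-Averaged Indexability (MAI), they study the convergence of Q-learning to the Whittle indices of the averaged arms. These indices need not give a good policy for the actual system (Section V).

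The closest earlier work on the actual optimum is that of Brown and Zhang [11]. For an observed environment, they obtain asymptotically optimal policies from Lagrange multipliers that depend on the history of the environment. They also show that multipliers with restricted memory do not suffice in general. The number of histories is exponential in the horizon. This leaves the main question open: is there an efficiently computable counterpart of Whittle's policy for a Markovian environment, and can it be learned when the environment is hidden?

We answer this question with matching bounds, for a fixed budget fraction $\alpha=M/N$.

- **Planning.** Split the arms at random into batches whose size is logarithmic in the horizon, and control each batch optimally. This takes quasi-polynomial time. It comes within $\varepsilon$ of the best controller that is told all past regimes (Theorem IV.1).
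- **Hardness.** Under the randomized Exponential Time Hypothesis, a policy computed in time $n^{o(\log n)}$ has no better worst-case ratio than the rule that optimizes $M$ arms and sacrifices the rest (Theorem IV.2). In particular, no polynomial-time index policy is asymptotically optimal in general, even under MAI.
- **Learning.** One trajectory of polynomial length can replace the model (Theorem IV.4).

The upper bound uses virtual arms, as in [5], and samples of logarithmic size, as in [13]. Anand, Karmarkar and Qu [12] subsample agents in systems with a global state but no budget constraint. The lower bound uses the sum-check protocol [14], the merging of claims along lines [15], fingerprints [16] and streaming verification [17]. Interactive proofs were applied to the hardness of stochastic optimization in [18]. Tight quasi-polynomial bounds are known for free games [19] and observable POMDPs [20]. The new ingredient here is an *audit*. One budget constraint lets arms with $O(\log n)$ bits of state each verify claims about $\Theta(\log^2n)$ past coin tosses, although the controller sees every arm's memory.

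## II. Preliminaries

### A. The restless multi-armed bandit

The arms are $\mathcal N=\{1,\dots,N\}$. Each has a finite state set $\mathcal S$, with $|\mathcal S|\ge2$, and actions $\{0,1\}$. At step $k$, arm $i$ is in state $S^i_k$, receives action $A^i_k$ and yields a reward $R^i_k\in[0,1]$. Exactly $M=\alpha N$ arms are active. Throughout, $\alpha\in(0,1/2]$ is a fixed rational with denominator $b$, so $b$ divides $N$. Larger budgets reduce to this case by renaming the actions. Implied constants may depend on $\alpha$.

For $\gamma\in(0,1)$ and given initial states, the value of a policy $\pi$ is
$$
V(\pi)=\frac{1-\gamma}{N}\,\mathbb E\Big[\sum_{k\ge0}\gamma^k\sum_{i}R^i_k\Big]\in[0,1].
$$
The effective horizon is $\tau=1/(1-\gamma)$.

Let $Q_\lambda$ be the optimal Q-function of a single arm that is paid $\lambda$ whenever it is passive. The arm is *indexable* if $\{s:Q_\lambda(s,0)\ge Q_\lambda(s,1)\}$ increases from $\varnothing$ to $\mathcal S$ as $\lambda$ increases.

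### B. Concentration and the Exponential Time Hypothesis

We use Hoeffding's inequality [21]. Consider $c$ variables in an interval of length $w$, either independent or sampled without replacement. Their sum exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(cw^2))$. The same bound holds for the lower tail.

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. Randomized ETH states the same for bounded-error algorithms. Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times.

**Theorem II.1** (sparsification [22] combined with the reduction in [23]). *Under ETH, satisfiability of sparse formulas with $\nu$ variables cannot be decided in time $2^{o(\nu)}$. Under randomized ETH, the same holds for bounded-error algorithms.*

## III. MARBLE: Model and Batch Decomposition

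**Definition III.1** (MARBLE [10]). The regime $E_k$ is an irreducible, aperiodic Markov chain on a set $\mathcal E$ of size $K$. It has transition matrix $H$, starts from its stationary law $\mu_{\mathcal E}$, and is unaffected by the arms. Given the regime path, the past and the current actions, the arms move independently. In regime $e$, state $s$ and action $a$, arm $i$ has mean reward $r^i_e(s,a)$ and next-state law $p^i_e(\cdot\mid s,a)$.

Put $n=\max\{N,|\mathcal S|,K,\tau\}$. The data are listed explicitly as rationals with $\mathrm{poly}(n)$ bits.

Let $V^\star$ be the optimal value over policies that know the model and observe states and rewards. Let $V^{\rm rev}\ge V^\star$ be the optimal value when $E_0,\dots,E_{k-1}$ are also *revealed* before step $k$.

A *batch* is a nonempty set $B\subseteq\mathcal N$ whose size is a multiple of $b$. It has its own budget $\alpha|B|$. With revealed regimes, controlling $B$ is a finite Markov decision process (MDP) with state $((S^i_k)_{i\in B},E_{k-1})$. Here $E_{-1}=\bot$ and $H(\cdot\mid\bot)=\mu_{\mathcal E}$. Let $V_B$ be its optimal value, normalized per arm of $B$. Thus $V_{\mathcal N}=V^{\rm rev}$.

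The *outcome* of arm $i$ at step $k$ is $O^i_k=(\mathbf 1_{S^i_{k+1}},R^i_k)$, where $\mathbf 1_s$ is the indicator vector of $s$. Its conditional mean is
$$o^i_e(s,a)=\big(p^i_e(\cdot\mid s,a),\,r^i_e(s,a)\big).$$
Outcomes and their means lie in the product of a simplex and $[0,1]$, whose squared Euclidean diameter is $3$.

**Assumption III.2** (Separation). There is $\Delta>0$ such that, for all regimes $e\ne f$,
$$
\frac1N\sum_i\min_{s,a}\|o^i_e(s,a)-o^i_f(s,a)\|_2^2\ge\Delta .
$$

**Assumption III.3** (Coverage, used only for learning). Let $P^i_e$ be the transition matrix of arm $i$ in regime $e$ when it is activated with probability $\alpha$. There are an integer $D\ge1$ and $\zeta>0$ such that all entries of $H^D$, and of every product $P^i_{e_1}\cdots P^i_{e_D}$, are at least $\zeta$.

An instance satisfies MAI if each arm is indexable after its rewards and kernels are averaged over $\mu_{\mathcal E}$. Our algorithms do not need this property.

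The first lemma decomposes the problem. It uses neither assumption. For $\varepsilon\in(0,1)$, let $m$ be the least multiple of $b$ with
$$
m\ge 32(\alpha\varepsilon)^{-2}\ln(8\tau/\varepsilon).\tag{1}
$$

**Lemma III.4** (Batching). *If $B$ is a uniformly random batch of a given size $m'\ge m$, then $\mathbb E V_B\ge V^{\rm rev}-\varepsilon/2$.*

*Proof.* Let $\pi$ be a stationary optimal policy for the MDP of $\mathcal N$. Choose $d=\lceil\varepsilon m'/8\rceil\le\varepsilon m'/4$ arms of $B$ at random as a *buffer*. Call the remaining set $C$ the *core*.

The controller of $B$ simulates a virtual copy of every arm in $\mathcal N\setminus C$. It can do so because the regime that governs a transition is revealed before the next decision. It applies $\pi$ to the real core and the virtual arms, and uses the real buffer to bring the number of active arms in $B$ to $\alpha m'$. From the first step $\sigma$ at which this is impossible, it acts arbitrarily.

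Until $\sigma$, the core and the virtual arms can be identified with a run of the full system under $\pi$ that is independent of $(B,C)$. Let $L_k$ be the number of core arms that are active at step $k$ of that run. The buffer must supply
$$\alpha m'-L_k=\alpha d-(L_k-\alpha|C|)$$
activations. This integer lies in $[0,d]$ whenever $|L_k-\alpha|C||\le\alpha d$. Given the run, $L_k$ is hypergeometric with mean $\alpha|C|$. By Hoeffding's inequality and (1),
$$
\mathbb E\gamma^\sigma\le\sum_{k\ge0}\gamma^k\,2e^{-2\alpha^2d^2/m'}\le2\tau e^{-\alpha^2\varepsilon^2m'/32}\le\varepsilon/4 .
$$
Over the whole run, the core contributes $(1-d/m')V^{\rm rev}$ in expectation per arm of $B$. Stopping at $\sigma$ removes at most $\mathbb E\gamma^\sigma$. For each $B$ we have described a feasible policy, so the claim follows. ∎

A model $(\hat o,\hat H)$ is *$\eta$-accurate* if, after relabeling the regimes, every $\hat o^i_e(s,a)$ and every row of $\hat H$, including row $\bot$, is within $\eta$ of the truth in $\ell_1$ norm. Define the decoder
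$$
\hat E_k\in\arg\min_e\sum_i\|O^i_k-\hat o^i_e(S^i_k,A^i_k)\|_2^2 .\tag{2}
$$

**Lemma III.5** (Decoding). *Suppose that Assumption III.2 holds and the model is $\eta$-accurate with $\eta^2\le\Delta/8$. Given the past, $E_k$ and the current actions, the probability that $\hat E_k\ne E_k$ is at most $Ke^{-N\Delta^2/288}$. Hence replacing revealed regimes by decoded ones lowers the value of any policy by at most $\tau Ke^{-N\Delta^2/288}$.*

*Proof.* Let $E_k=e$, fix $f\ne e$, and omit the arguments $(S^i_k,A^i_k)$. The variables $Z_i=\|O^i_k-\hat o^i_f\|_2^2-\|O^i_k-\hat o^i_e\|_2^2$ are conditionally independent and lie in $[-3,3]$. Moreover,
$$
\mathbb EZ_i=\|o^i_e-\hat o^i_f\|_2^2-\|o^i_e-\hat o^i_e\|_2^2\ge\tfrac12\|o^i_e-o^i_f\|_2^2-2\eta^2 .
$$
Their sum has mean at least $N\Delta/4$, so it is nonpositive with probability at most $e^{-N\Delta^2/288}$. Now sum over $f$. For the last statement, the two runs agree until the first decoding error, and a first error at step $k$ costs at most $\gamma^k$. ∎

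## IV. Algorithm and Main Results

> **Algorithm 1: Random Batching**
>
> **Require:** a model $(\hat o,\hat H)$, $\gamma$, $\varepsilon$, and $m$ from (1).
>
> 1. Partition $\mathcal N$ uniformly at random into $\max\{1,\lfloor N/m\rfloor\}$ batches. All have size $m$ except the last, which takes the remaining arms.
> 2. For each batch $B$, compute an optimal policy $\pi_B$ of its MDP in the given model.
> 3. Set $\hat E_{-1}=\bot$. At each step $k$, let every batch play $\pi_B((S^i_k)_{i\in B},\hat E_{k-1})$. Then compute $\hat E_k$ from all arms by (2).

Put
$$\eta=\min\{\varepsilon/(16\tau m),\sqrt{\Delta/8}\}.\tag{3}$$

**Theorem IV.1** (Planning). *Suppose that Assumption III.2 holds and $N\ge288\Delta^{-2}\ln(4K\tau/\varepsilon)$. Given the true model, or any $\eta$-accurate model, Algorithm 1 has value at least $V^{\rm rev}-\varepsilon\ge V^\star-\varepsilon$ from every initial state. Its preprocessing time and its time per step are at most*
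$$\mathrm{poly}(n)\cdot|\mathcal S|^{O(\varepsilon^{-2}\log(2\tau/\varepsilon))}.$$
*If the regimes are revealed, neither separation nor the bound on $N$ is needed.*

*Proof.* Every batch has fewer than $2m$ arms. Its MDP has at most $(K+1)|\mathcal S|^{2m}$ states and $4^m$ actions, so linear programming gives the running time.

Each batch is either $\mathcal N$ or a uniformly random batch of size at least $m$. By Lemma III.4, the true optimal batch policies with revealed regimes together earn at least $V^{\rm rev}-\varepsilon/2$.

The true and estimated batch MDPs differ by at most $2\eta$ in reward per arm. Their transitions differ by at most $(|B|+1)\eta/2\le m\eta$ in total variation. By coupling, the two values of any policy differ by at most $2\eta+\tau m\eta\le2\tau m\eta$. Optimizing in the estimated model therefore loses at most $4\tau m\eta\le\varepsilon/4$. By Lemma III.5, decoding loses at most another $\varepsilon/4$. ∎

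There is also a trivial polynomial-time rule. Choose $M$ arms at random, give each its own unconstrained optimal policy, and use the other $N-M\ge M$ arms to fill the budget. With revealed regimes, each chosen arm earns at least what it earns under the optimal joint policy. With decoded regimes, the rule therefore has value at least $\alpha V^{\rm rev}-\tau Ke^{-N\Delta^2/288}$.

Our main theorem shows that improving the ratio $\alpha$ by any constant is essentially as hard as reaching $1-\varepsilon$.

**Theorem IV.2** (Hardness). *Fix a rational $\delta\in(0,1/4]$, and let the latent chain have two regimes with*
$$H(0\mid0)=H(1\mid0)=\tfrac12,\qquad H(0\mid1)=1 .$$
*There are a constant $C_0$ and a deterministic algorithm with the following property. Given a sparse formula $\varphi$ with $\nu$ variables, $\nu$ sufficiently large, it outputs in time $2^{O(\sqrt\nu)}$ an arm, an initial state and a discount factor, with $|\mathcal S|,\tau\le2^{O(\sqrt\nu)}$. For every multiple $N\ge C_0\sqrt\nu$ of $b$, the system of $N$ copies of this arm satisfies:*

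1. *If $\varphi$ is satisfiable, then $V^\star\ge1-\delta$.*
2. *If $\varphi$ is unsatisfiable, then $V^{\rm rev}\le\alpha+\delta$.*
3. *MAI holds, Assumption III.2 holds with $\Delta=1/2$, and Assumption III.3 holds with $D=2$ and $\zeta=2^{-O(\sqrt\nu)}$.*

*Proof sketch.* Each arm verifies a sum-check proof that $\varphi$ is satisfiable. The controller is the prover, and the environment supplies common coins. The coins fill an $\ell\times\ell$ matrix $X$ with $\ell=\Theta(\sqrt\nu)$. An arm has only $O(\ell)$ bits of memory, so the controller must remind it of the coins. All reminders are reduced to one claimed value of a vector $W^\star$, which depends on the coins alone. In the audit, all arms that hold a wrong value need activation at the same step, and only a fraction $\alpha$ can be served. Arms that hold the right value never overload the budget.

*Proof.* We first describe an arm as a program that runs in *moves*. In a move, it may read its action, read a fair coin common to all arms, or draw a private fair bit. It ends in one of two absorbing configurations, *win* and *lose*. Part (f) realizes the moves in MARBLE.

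**a) Parameters.** Let $q$ be a fixed power of two with $1/q\le\min\{\alpha/2,\delta/4\}$. Put
$$g=\lceil\tfrac14\log_2\nu\rceil,\qquad J=\lceil\nu/g\rceil,\qquad w=\lfloor2\log_2\nu\rfloor .$$
Let $\ell$ be the least power of two with $\ell^2\ge Jw$. Since $Jw=\Theta(\nu)$, we have $\ell=\Theta(\sqrt\nu)$.

Add dummy variables so that there are $Jg\le2\nu$ variables, split into $J$ blocks of size $g$. Let $\#\varphi$ be the resulting number of satisfying assignments. Identify the assignments of a block with $I=\{0,\dots,2^g-1\}$.

Let $\mathsf p\in[\nu^2,2\nu^2]$ be prime. By interpolation over $\mathbb F_{\mathsf p}$, each literal agrees on $I$ with a polynomial of degree less than $2^g$ in the coordinate of its block. Define
$$\Psi(x_1,\dots,x_J)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals of the clause}}(1-\text{literal})\Big).$$
Since $\varphi$ is sparse, $\Psi$ has degree at most $3g2^g$ in each coordinate. Also, $\sum_{x\in I^J}\Psi(x)=\#\varphi \bmod\mathsf p$.

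Finally, let $\mathbb F$ be an extension of $\mathbb F_q$ of degree $z$, with $\nu^2\le|\mathbb F|\le q\nu^2$. Fix a basis of $\mathbb F$ over $\mathbb F_q$, written as a column vector $\theta\in\mathbb F^z$.

**b) The program.** The arm first draws a private uniform *seed* $u\in\mathbb F_q^\ell$, one bit per move. To *toss* means to read common coins. To *receive* one bit takes $q$ moves, indexed by $\mathbb F_q$: the arm reads its action in the move with index $u_1$ and ignores it in the others. Messages have fixed lengths, so all surviving arms stay synchronized. A malformed message or a failed check leads to *lose*.

*Stage 1: sum-check.* Receive a prime $\mathsf p\in[\nu^2,2\nu^2]$ and a nonzero $y_0\in\mathbb F_{\mathsf p}$. For $j=1,\dots,J$:

- Receive a polynomial $f_j$ of degree at most $3g2^g$, and check that $\sum_{t\in I}f_j(t)=y_{j-1}$.
- Toss $\xi_j\in\{0,\dots,2^w-1\}$, set $y_j=f_j(\xi_j)$, and discard $f_j$, $\xi_j$ and $y_{j-1}$.

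The $Jw$ coins, padded with zeros, form a matrix $X\in\{0,1\}^{\ell\times\ell}$, which we view over $\mathbb F_q$. The arm keeps only the fingerprint $v=Xu\in\mathbb F_q^\ell$, updating it as the coins arrive.

*Stage 2: recall.* The arm computes $\Psi(\xi_1,\dots,\xi_J)$ one clause at a time and checks that the result is $y_J$. Each clause needs at most $3w$ entries of $X$, which the arm receives from the controller. There are at most $9\nu w$ such *reads*. Their addresses depend only on $\varphi$.

The reads are protected as follows. Put $d=2\log_2\ell$ and index the entries of $X$ by $\{0,1\}^d$. Let $\tilde X:\mathbb F^d\to\mathbb F$ be the multilinear polynomial that agrees with $X$. The arm holds one pair $(\rho,y)$, representing the *claim* $\tilde X(\rho)=y$. The first read supplies the first claim. After each later read, of a bit $x$ at address $\iota$, the arm does the following:

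- Receive a polynomial $f$ over $\mathbb F$ of degree at most $d$, and check that $f(0)=y$ and $f(1)=x$.
- Toss $t\in\mathbb F$, and replace $(\rho,y)$ by $(\rho+t(\iota-\rho),\,f(t))$.

*Stage 3: descent to $\mathbb F_q$.* Split the final point as $\rho=(\rho',\rho'')$, according to row and column addresses. Then $\tilde X(\rho)=\chi(\rho')^\top X\chi(\rho'')$, where $\chi(\cdot)\in\mathbb F^\ell$ lists the multilinear Lagrange basis polynomials. Write $\chi(\rho')=Y\theta$ and $\chi(\rho'')=Z\theta$ with $Y,Z\in\mathbb F_q^{\ell\times z}$. Thus
$$\tilde X(\rho)=\theta^\top(Y^\top XZ)\,\theta.\tag{4}$$

- Receive $\Phi\in\mathbb F_q^{z\times z}$, and check that $\theta^\top\Phi\theta=y$.
- Toss $\omega\in\mathbb F_q^z$, and put $c=Y\omega$.
- Receive $W\in\mathbb F_q^\ell$, and check that $W^\top Z=\omega^\top\Phi$.

Define $W^\star=X^\top c$. The objects $X$, $\rho$ and $\omega$ depend only on $\varphi$ and the common coins. Hence **$W^\star$ is the same for all arms, whatever messages they receive.**

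*Stage 4: audit.* There is one move for each $x\in\mathbb F_q^\ell$, in a fixed order. The arm is *called* at $x$ if $x\ne W$ and $x^\top u=c^\top v$. Since $c^\top v=(W^\star)^\top u$, this condition is equivalent to
$$x\ne W\quad\text{and}\quad(x-W^\star)^\top u=0.\tag{5}$$
A called arm loses unless it is active. An arm that is not called ignores its action. An arm that survives the audit wins.

**c) Size.** The program has $L=q^\ell+\mathrm{poly}(\nu)$ moves. The move counter and the vectors $u,v,c,W$ take $O(\ell)$ bits. The current $f_j$ takes $O(\nu^{1/4}\log^2\nu)$ bits. All other stored data take $O(\log^2\nu)$ bits. The matrices $Y$ and $Z$ are functions of $\rho$ and are not stored, and $\varphi$ is built into the transition table. So there are $2^{O(\ell)}$ configurations, and the table can be written in time $2^{O(\ell)}$.

**d) Completeness.** Suppose $\varphi$ is satisfiable. Then $\#\varphi$ is positive and has at most $2\nu$ prime divisors. For large $\nu$, the interval $[\nu^2,2\nu^2]$ contains more primes than that. Choose $\mathsf p\nmid\#\varphi$ and send every arm the same honest messages:

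- $y_0=\#\varphi\bmod\mathsf p$ and $f_j(t)=\sum_{x\in I^{J-j}}\Psi(\xi_1,\dots,\xi_{j-1},t,x)$;
- the true entries of $X$, and $f(t)=\tilde X(\rho+t(\iota-\rho))$;
- $\Phi=Y^\top XZ$ and $W=W^\star$.

All checks pass. It remains to respect the budget.

Call the seeds *good* if each value of $u_1$ is held by at most $\alpha N$ arms, and each nonzero $x\in\mathbb F_q^\ell$ satisfies $x^\top u=0$ for at most $\alpha N$ arms. Each of these counts is binomial with success probability $1/q\le\alpha/2$. So the seeds are good except with probability $(q+q^\ell)e^{-\alpha^2N/2}$, which is at most $\delta/8$ if $C_0$ is large.

With good seeds, at most $\alpha N$ arms read their action in any message move. In the audit, no arm is called at $x=W^\star$. By (5), at most $\alpha N$ arms are called at any other $x$. In every move we can therefore give these arms their required actions, and fill the budget from the other arms, of which there are at least $(1-\alpha)N\ge\alpha N$. Thus all arms win with probability at least $1-\delta/8$.

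**e) Soundness.** Suppose $\varphi$ is unsatisfiable. Fix any controller, which may see all seeds and all past coins, and fix an arm. Each toss is uniform given everything that precedes it. We bound the probability that the arm passes Stages 1–3 with $W=W^\star$.

The value $y_0\ne0$ is false. If $y_{j-1}$ differs from the true partial sum, then any $f_j$ that passes the check differs from the honest polynomial. The two agree at $\xi_j$ with probability at most $3g2^g/2^w$. Hence $y_J\ne\Psi(\xi)$, except with probability $3Jg2^g/2^w=O(\nu^{-3/4})$.

If $y_J\ne\Psi(\xi)$, passing Stage 2 requires a false read. If the current claim or the new read is false, any $f$ that passes the check differs from the restriction of $\tilde X$ to the line. The new claim is then false, except with probability $d/|\mathbb F|$. So the final claim is false, except with probability $9\nu wd/|\mathbb F|=o(1)$.

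If the final claim is false, (4) forces $\Phi\ne Y^\top XZ$. Except with probability $1/q$,
$$\omega^\top\Phi\ne\omega^\top Y^\top XZ=(W^\star)^\top Z,$$
and then the last check forces $W\ne W^\star$.

The expected fraction of arms that reach the audit with $W=W^\star$ is therefore at most $1/q+o(1)$. By (5), every other arm that is still alive is called in the single move $x=W^\star$, whatever its seed. At most $\alpha N$ of them survive that move. The expected fraction of winners is thus at most $\alpha+1/q+o(1)\le\alpha+\delta/2$.

**f) Realization in MARBLE.** An arm's state consists of a program configuration, a bit $e^-$ and a counter $j\in\{0,\dots,15\}$. Initially $e^-=j=0$. The reward is $1$ in the configuration *win* and $0$ otherwise. In regime $e$, the state changes as follows.

- If $e^-=e=1$, the configuration becomes *lose*.
- If $e^-=0$, the step is a *tick*, and $j$ increases by one modulo $16$. If $j$ was $15$, the program makes one move, using the current action and the coin $e$.
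- In all cases, $e^-$ is then set to $e$.

Under $H$, regime $1$ never occurs twice in a row, so the first rule is never used. Its purpose is to ensure MAI. All arms share the same pair $(e^-,j)$. Every move follows regime $0$, so its coin is fair given the past. Ticks are at most two steps apart, so the program ends within $32L$ steps.

Choose $\tau=\lceil256L/\delta\rceil$, so that $\gamma^{32L}\ge1-\delta/8$. By (d) and (e), the value with revealed regimes is at least $1-\delta/4$ if $\varphi$ is satisfiable, and at most $\alpha+\delta/2$ otherwise.

To obtain coverage, we modify the kernels. At each step, each arm independently *jumps* to a uniformly random state with probability $\eta_0=\delta/(4\tau)$. This changes $V^{\rm rev}$ by at most $\delta/4$. Indeed, a controller for either version can run the other version's optimal policy on virtual arms and copy its actions. Once the regime is revealed, it samples each virtual transition from a maximal coupling with the observed real one. A real arm and its virtual copy disagree by step $k$ with probability at most $k\eta_0$, which costs at most $\tau\eta_0$.

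This proves statement 2. Assumption III.3 holds with $D=2$ and $\zeta=\eta_0/|\mathcal S|$, since all entries of $H^2$ are at least $1/4$.

Without a jump, the next state is uniform on at most two states and records the regime. Hence
$$\|p_0(\cdot\mid s,a)-p_1(\cdot\mid s,a)\|_2^2\ge(1-\eta_0)^2\ge\tfrac12,$$
which is Assumption III.2. Lemma III.5 gives $V^\star\ge V^{\rm rev}-2\tau e^{-N/1152}$. For large $C_0$, this proves statement 1.

**g) Markov-averaged indexability.** Here $\mu_{\mathcal E}=(2/3,1/3)$. The averaged arm therefore sees independent regimes that equal $1$ with probability $1/3$.

Call a state *critical* if its configuration is not terminal, $e^-=0$ and $j=15$. The action affects transitions only at critical states, and never affects rewards. Without jumps, each tick starts the fatal pattern $1,1$ with probability $1/9$. From $j=0$, reaching a critical state requires surviving 15 ticks, which has probability at most $(8/9)^{15}<1/5$.

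The expected number of critical visits before the next jump is thus at most $1/4$ from $j=0$, and at most $5/4$ from any state. The expected discounted number of jumps is at most $\tau\eta_0\le1/16$. So from $j=0$, under any policy, the expected discounted number of critical visits is at most $\frac14+\frac54\cdot\frac1{16}<\frac13$.

Write the optimal subsidized value as $\max_aQ_\lambda(s,a)=\tau\max\{\lambda,0\}+U_\lambda(s)$. At noncritical states it is optimal to take the action that the subsidy favors. Hence $U_\lambda(s)$ is the maximum over policies of the discounted reward minus $|\lambda|$ times the discounted number of critical visits at which the other action is taken. It follows that $U_\lambda(s)$ is $\frac13$-Lipschitz in $\lambda$ whenever $s$ has $j=0$.

With $\bar p$ the averaged kernel,
$$Q_\lambda(s,0)-Q_\lambda(s,1)=\lambda+\gamma\sum_{s'}\big(\bar p(s'\mid s,0)-\bar p(s'\mid s,1)\big)U_\lambda(s').$$
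The sum vanishes if $s$ is not critical. If $s$ is critical, the jump terms cancel and all remaining successors have $j=0$. In both cases the gap increases in $\lambda$ with slope at least $1/3$. This proves MAI and completes the proof. ∎

**Corollary IV.3.** *Consider instances with identical arms and two regimes that satisfy MAI and Assumptions III.2 and III.3.*

1. *Under ETH, no algorithm running in time $n^{o(\log n)}$ distinguishes $V^\star\ge1-\delta$ from $V^\star\le\alpha+\delta$.*
2. *Under randomized ETH, no control algorithm that uses time $n^{o(\log n)}$ for preprocessing and for each step earns at least $\alpha+2\delta$ on all instances with $V^\star\ge1-\delta$.*
3. *Statement 2 also holds for the limiting value of priority policies as $N\to\infty$, with $n$ replaced by $|\mathcal S|+\tau$. A priority policy activates the $M$ arms whose states come first in an ordering of $\mathcal S$. The ordering may depend on all past regimes, but not on $N$.*

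*Proof.* Choose $N$ with $C_0\sqrt\nu\le N\le2^{O(\sqrt\nu)}$. Then $n^{o(\log n)}=2^{o(\nu)}$, and Theorem II.1 gives statement 1.

For statement 2, a constant number of simulated runs of length $O(\tau)$ estimates the policy's value within $\delta/3$ with probability at least $2/3$. This would decide whether $\varphi$ is satisfiable.

For statement 3, fix a finite regime path. By the law of large numbers and induction on $k$, the empirical distribution of the arms converges as $N\to\infty$. The limit follows a continuous piecewise linear recursion: activate mass $\alpha$ in priority order, then apply $p_{E_k}$. Given the orderings, this recursion can be computed exactly in polynomial time. Sampling regime paths estimates the limiting value, and the same test applies. ∎

We now remove the need for a model or a simulator. The learner knows $\alpha,\gamma,\mathcal S,\Delta,D,\zeta$. It does not know $K$, $H$, the rewards or the kernels.

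**Theorem IV.4** (Learning). *Suppose that Assumptions III.2 and III.3 hold, and let $\varepsilon,\delta\in(0,1)$. There are*
$$N_0=\mathrm{poly}(\zeta^{-1},\Delta^{-1})\log\frac{2\tau}{\varepsilon\delta},\qquad T=\mathrm{poly}(\tau,\varepsilon^{-1},\zeta^{-1},\Delta^{-1},D)\log\frac N\delta$$
*with the following property. If $N\ge N_0$, then from one trajectory of $T$ steps that respects the budget, one can compute in polynomial time a model that is $\eta$-accurate with probability at least $1-\delta$, where $\eta$ is given by (3). On that event, Algorithm 1 has value at least $V^{\rm rev}-\varepsilon$ from every initial state.*

*Proof.* Assumption III.3 implies $K,|\mathcal S|\le1/\zeta$.

**a) Exploration.** Divide the arms into fixed cells of size $b$. At every step, each cell independently activates a uniformly random set of $\alpha b$ arms. Given the regime path, the cells are independent, and arm $i$ is a Markov chain with matrices $P^i_{E_k}$.

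Put $\kappa=(\alpha\zeta)^4\Delta$. Let $G\ge D+2$ be the least integer such that
$$\beta:=(1-\zeta)^{\lfloor(G-2)/D\rfloor}\le\min\{\kappa/144,\ \eta\zeta/2\}.$$
*Epoch* $j$ consists of steps $jG$ and $jG+1$, for $j=1,\dots,J$. Take
$$J=\lceil2J_0/(\alpha\zeta^2)\rceil,\qquad J_0=\lceil C_1(\eta\zeta)^{-2}\log(N/(\zeta\delta))\rceil,$$
where $C_1$ is a large constant. The trajectory has $T=JG+2$ steps.

**b) Estimation with known labels.** Suppose first that the regimes of these $2J$ steps are known. Fix $(i,e,s,a)$. Given the history through epoch $j-1$, the event $\{E_{jG}=e,\ (S^i_{jG},A^i_{jG})=(s,a)\}$ has probability at least $\alpha\zeta^2$. By the Chernoff bound, it occurs at least $J_0$ times, except with probability $e^{-J_0/4}$.

Estimate $o^i_e(s,a)$ by averaging the outcomes at its first $J_0$ occurrences. Estimate $H(\cdot\mid e)$ from the first $J_0$ epochs that start in regime $e$. Estimate $\mu_{\mathcal E}$ by the frequencies of the $E_{jG}$. Given the past, the first two kinds of sample are unbiased, and the third has bias at most $\beta$ per coordinate.

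Apply the martingale form of Hoeffding's inequality with accuracy $\eta\zeta/2$ to each of the $O(N/\zeta^3)$ coordinates. With probability at least $1-\delta/2$, the model is $\eta$-accurate and every regime occurs in at least four epochs.

**c) Recovering the labels.** Fix a state $s_0$. For steps $t,u,t',u'$ in four distinct epochs, let $I_i$ indicate that arm $i$ is active and in state $s_0$ at all four steps. Define the observable statistic
$$\Gamma(t,u,t',u')=\frac1N\sum_iI_i\,\langle O^i_t-O^i_u,\ O^i_{t'}-O^i_{u'}\rangle .$$
Each summand lies in $[-3,3]$.

Condition on the regime path. Every product of $D$ matrices $P^i_e$ contracts total variation by a factor of at most $1-\zeta$. So the joint law of arm $i$'s four state–action–outcome triples is within $3\beta$ of the product of their marginals. The mean of $\Gamma$ is therefore within $18\beta\le\kappa/8$ of
$$\frac1N\sum_iw_i\,\langle o^i_{E_t}-o^i_{E_u},\ o^i_{E_{t'}}-o^i_{E_{u'}}\rangle,\qquad(\alpha\zeta)^4\le w_i\le1,$$
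where all means are evaluated at $(s_0,1)$. This expression is $0$ if $E_t=E_u$. It is at least $\kappa$ if $E_t\ne E_u$ and $(E_{t'},E_{u'})=(E_t,E_u)$.

By Hoeffding's inequality over the cells, all the statistics are within $\kappa/8$ of their means, except with probability $2(2J)^4e^{-N\kappa^2/(1152b)}$. This is at most $\delta/2$ for $N\ge N_0$.

Join two steps $t,u$ in different epochs if $\Gamma(t,u,t',u')\le\kappa/2$ for all admissible $t',u'$. On the events above, they are joined exactly when $E_t=E_u$, because every regime occurs in four epochs. The connected components of this graph are then the regimes, up to relabeling. The estimates computed from these components coincide with those in (b). Taking $N_0$ large enough for Theorem IV.1 completes the proof. ∎

The hard instances can be simulated efficiently, and they allow $N\ge N_0$. Corollary IV.3 therefore also bounds the total computation of any learner that outputs such a policy.

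**Remark IV.5** (Average reward). Both planning bounds extend to the long-run average criterion. Say that an instance has *span* $\sigma_0\ge1$ if, for every discount factor $\gamma$ and batch $B$, the value $V_B$ varies by at most $(1-\gamma)\sigma_0$ over the states of its MDP.

For the upper bound, apply Theorem IV.1 to the true model with $\tau=\sigma_0/\varepsilon$. Put $h=\tau V_B$, and let $r$ and $P$ be the batch's per-arm reward and transition kernel under an action. The Bellman equation gives $r+Ph-h\le PV_B$, with equality for optimal actions. By telescoping, no policy has average reward above $V^{\rm rev}+\varepsilon$, and $\pi_B$ earns at least $V_B-\varepsilon$. Each decoding error costs at most $1+\sigma_0$ in the telescoping sum, and has probability at most $\varepsilon/(4\tau)$. With Lemma III.4, Algorithm 1 is $3\varepsilon$-optimal.

For the lower bound, add a third regime to the construction. It occurs independently with probability $1-\gamma$ at each step, sends every arm to a fresh copy of its initial state, and restarts the two-state chain from $\mu_{\mathcal E}$. This instance is separated and has span $\tau$. By the renewal–reward theorem, its optimal average reward with revealed regimes equals the original $V^{\rm rev}$. Decoding again costs $O(\tau e^{-N/1152})$.

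## V. An Illustrative Example

Averaged indices can fall to the ratio $\alpha$ even on easy instances. Take $K\ge2$ regimes, $\alpha=1/K$, and $K$ classes of $M$ arms. With a small probability $\beta$ the regime is redrawn uniformly, and otherwise it stays unchanged. Each arm's state records the previous regime. An arm of class $e$ earns $1$ when it is active in regime $e$, and $0$ otherwise.

Actions do not affect transitions, so MAI holds and every averaged Whittle index equals $1/K$. With fixed tie-breaking, the averaged index policy has value $\alpha^2$. Activating the class of the previous regime has value at least $\gamma(1-\beta)\alpha$. The ratio of the two values tends to $\alpha$ as $\gamma\to1$ and $\beta\to0$.

Here an index that depends on the decoded regime removes the loss. Corollary IV.3 shows that, under randomized ETH, no polynomial-time repair works on all instances.

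## VI. Conclusion

For many-armed restless bandits in a latent Markovian environment with separated regimes, control to any fixed accuracy is possible in time $n^{O(\log n)}$. Under coverage, a single trajectory supplies the model. Under randomized ETH, this running time is optimal up to the constant in the exponent, and $\alpha$ is the best approximation ratio available in polynomial time.

The constant in the exponent of Algorithm 1 is large, and we do not claim that the algorithm is practical. The lower bound is a worst-case statement in which both the state space and the horizon grow. Open problems include the optimal dependence of the exponent on $\varepsilon$, the complexity when distinct regimes act identically on the arms, and structural conditions that restore polynomial-time optimality.
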